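\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fd}{\overrightarrow{\mathrm{d}}}
\newcommand{\bd}{\overleftarrow{\mathrm{d}}}
\newcommand{\fP}{\overrightarrow{\mathbb{P}}}
\newcommand{\bP}{\overleftarrow{\mathbb{P}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}

\title{Annealing meets Runge Approximation:\\ Controlled Monte Carlo Diffusions\\ without Isoperimetry or Finite Action}
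\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Controlled Monte Carlo Diffusion (CMCD) sampler rests on the existence of a gradient control that makes annealed Langevin dynamics follow a prescribed curve of densities exactly. On $\R^d$, known constructions need a Poincar\'e inequality or finite Wasserstein action. We remove both requirements. For $d\ge2$ we prove that an exact gradient control exists if and only if an exact control of any kind does. This happens whenever the curve has integrable Fisher information, and whenever it has finite length in total variation. As a consequence, geometric annealing between any two smooth positive densities can be controlled exactly. On the way, we extend the forward-backward Radon--Nikodym formula to drifts of arbitrary growth. Finally, we show that uniqueness holds under a weak growth condition but fails without one for every curve in $d\ge2$ that admits an exact control, and that a Poincar\'e inequality does not guarantee existence.
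\end{abstract}

\section{Introduction}

Annealing methods sample from a target density $\pi_T$ on $\R^d$ by moving along a curve $(\pi_t)_{t\in[0,T]}$ that starts at a tractable prior. Langevin dynamics lags behind such a curve, and adding a transport term to remove the lag is an established remedy \citep{vj,arbel,nets}. \citet{cmcd} turned this idea into a variational problem on path space. This paper asks for which curves that problem has an exact solution, and how many solutions there are. We begin by recalling the construction.

\textbf{Controlled annealing.} Given $\sigma>0$ and a vector field $v$, the \emph{control}, consider the forward and reverse-time SDEs
\begin{subequations}\label{eq:sdes}
\begin{align}
\dd Y_t&=(\sigma^2\nabla\ln\pi_t+v_t)(Y_t)\,\dd t+\sigma\sqrt2\,\fd W_t, & Y_0&\sim\pi_0,\label{eq:fwd}\\
\dd Y_t&=(-\sigma^2\nabla\ln\pi_t+v_t)(Y_t)\,\dd t+\sigma\sqrt2\,\bd W_t, & Y_T&\sim\pi_T,\label{eq:bwd}
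\end{align}
\end{subequations}
with path measures $\fP^v$ and $\bP^v$. CMCD minimises a divergence $D(\fP^{\nabla\phi},\bP^{\nabla\phi})$ over potentials $\phi$. We call $v$ \emph{exact} if $\fP^v$ and $\bP^v$ are the same probability measure, that is, if the loss is zero. An exact control yields $Y_t\sim\pi_t$ for all $t$, together with a zero-variance estimator of the normalising constant.

\textbf{Isoperimetry and finite action.} Proposition 3.2 of \citet{cmcd} states that an exact gradient control exists and is unique. Its hypothesis (Assumption D.1 there) is that $\pi$ is smooth and that, for each $t$, $\partial_t\pi_t\in L^2(\R^d)$ and $\pi_t$ satisfies a Poincar\'e inequality. That paper also takes all vector fields to be globally Lipschitz (Assumption A.1). The proof solves the Poisson equation
\begin{equation}\label{eq:poisson}
\partial_t\pi_t+\nabla\cdot(\pi_t\nabla\phi_t)=0
\end{equation}
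at each fixed time. A more general route assumes that the curve has \emph{finite action}, meaning square-integrable speed in the Wasserstein distance $W_2$. The velocity field of least kinetic energy is then of gradient type \citep[Chapter 8]{ags}, and if the Fisher information is also integrable, the diffusion exists by the theory of Nelson processes \citep{carlen,mikami,cl}. Finite action also underlies recent analyses of annealing beyond isoperimetry \citep{guo}. To our knowledge it is the weakest condition on $\R^d$ under which exact gradient controls have been constructed in general. It excludes every curve from a Gaussian prior to a target of infinite variance.

\textbf{Explosion and nonuniqueness.} Our starting point is that (\ref{eq:poisson}) can always be solved, and that for $d\ge2$ it has very many solutions. The obstacle is that (\ref{eq:fwd}) may explode. Without an energy bound there is no evident way to estimate a particular solution at infinity. We instead use the abundance of solutions: gradients of $\pi_t$-harmonic functions can imitate any $\pi_t$-preserving stirring of the particles, and this suffices to prevent explosion.

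\textbf{Contributions and outline.} Section \ref{sec:paths} extends the Radon--Nikodym formula and the controlled Crooks identity of \citet{cmcd} to drifts of any growth, and characterises exact controls. Section \ref{sec:main} contains our main result, Theorem \ref{thm:main}. For $d\ge2$, its existence part needs only one of
\[
\int_0^T\!\!\int|\nabla\ln\pi_t|^2\,\dd\pi_t\,\dd t<\infty
\qquad\text{or}\qquad
\int_0^T\!\!\int|\partial_t\ln\pi_t|\,\dd\pi_t\,\dd t<\infty ,
\]
and the second condition is relaxed further so as to cover all curves of finite action. In particular, a Lipschitz score is enough by itself. Section \ref{sec:geo} treats geometric annealing between arbitrary endpoints. Section \ref{sec:limits} shows that some hypothesis is necessary, and that Assumption D.1 alone is not sufficient. Proofs are in the appendices.

\section{From Lipschitz drifts to explosive diffusions}\label{sec:paths}

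\subsection{Path measures with a mass defect}

Write $B_R$ for the open ball of radius $R$ about the origin, and $\|f\|_{C^k(A)}=\max_{j\le k}\sup_A|\nabla^jf|$. Let $\cC=C([0,T];C^\infty(\R^d))$. This is a Fr\'echet space with seminorms $\|f\|_{k,R}=\sup_t\|f_t\|_{C^k(\overline B_R)}$. Controls are elements of $\cC^d$, with no growth restriction. Throughout, we make only a local assumption.

\begin{assumption}\label{ass}
Each $\pi_t$ is a strictly positive probability density, and $\pi,\partial_t\pi\in\cC$.
\end{assumption}

By Dini's theorem, $\pi_t(B_R)\to1$ uniformly in $t$ as $R\to\infty$.

For $a\in\cC^d$, the SDE $\dd Y_t=a_t(Y_t)\dd t+\sigma\sqrt2\,\fd W_t$ with $Y_0\sim\mu$ has a unique strong solution up to an explosion time $\zeta$. We put $\zeta=\infty$ if there is no explosion on $[0,T]$, and define a sub-probability measure on $C([0,T];\R^d)$ by $\fP^{\mu,a}(A)=\Prob(\zeta>T,\,Y\in A)$. The reverse-time SDE with drift $b$ and $Y_T\sim\nu$ means that $s\mapsto Y_{T-s}$ solves the forward SDE with drift $-b_{T-s}$. It defines $\bP^{\nu,b}$ in the same way. Integrals against $\fd Y$ and $\bd Y$ are limits of left-point and right-point Riemann sums, respectively.

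The following is a localisation of Propositions 2.2 and 3.3 of \citet{cmcd}; see also \citet{rb}.

\begin{proposition}[Radon--Nikodym derivatives without growth conditions]\label{prop:rnd}
Let $a,b\in\cC^d$ and let $\mu,\nu$ be positive probability densities. Then $\fP^{\mu,a}$ and $\bP^{\nu,b}$ are equivalent, and
\begin{equation}\label{eq:rnd}
\ln\frac{\dd\fP^{\mu,a}}{\dd\bP^{\nu,b}}=\ln\frac{\mu(Y_0)}{\nu(Y_T)}
+\frac1{2\sigma^2}\left(\int_0^Ta_t\cdot\fd Y_t-\int_0^Tb_t\cdot\bd Y_t-\frac12\int_0^T(|a_t|^2-|b_t|^2)\,\dd t\right),
\end{equation}
with all integrands evaluated at $Y_t$. In particular, for every control $v$,
\begin{equation}\label{eq:crooks}
\ln\frac{\dd\fP^v}{\dd\bP^v}=-\int_0^T\frac{\partial_t\pi_t+\nabla\cdot(\pi_tv_t)}{\pi_t}(Y_t)\,\dd t .
\end{equation}
\end{proposition}

We call $v$ \emph{compatible} if $\partial_t\pi_t+\nabla\cdot(\pi_tv_t)=0$. Let $p(v)=\Prob(\zeta\le T)$ be the probability that (\ref{eq:fwd}) explodes.

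\begin{proposition}[Characterisation of exact controls]\label{prop:exact}
A control $v$ is exact if and only if it is compatible and $p(v)=0$. For every compatible $v$, the solution of (\ref{eq:fwd}) satisfies
\begin{equation}\label{eq:dom}
\Prob(t<\zeta,\ Y_t\in A)\le\pi_t(A)\qquad\text{for all $t$ and all Borel sets $A$},
\end{equation}
with equality if $v$ is exact.
\end{proposition}

\subsection{Ruling out explosion}

The next estimate is in the spirit of the cutoff criteria for conservativeness of Dirichlet operators \citep{stannat}.

\begin{proposition}[Cutoff bound]\label{prop:cutoff}
Let $v$ be compatible. Let $\chi\in C^1([0,T]\times\R^d;[0,1])$ have compact support, with $\chi_T$ smooth. Then
\begin{equation}\label{eq:cutoff}
p(v)\le\int(1-\chi_T^2)\,\dd\pi_T+\sigma\left(\frac12\int_0^T\!\!\int|\nabla\chi_t|^2\,\dd\pi_t\,\dd t\right)^{1/2}+\int_0^T\!\!\int|\partial_t\chi_t+v_t\cdot\nabla\chi_t|\,\dd\pi_t\,\dd t .
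\end{equation}
\end{proposition}

These three propositions are proved in Appendix \ref{app:paths}.

\section{Exact controls for general annealing curves}

\subsection{Existence and uniqueness}\label{sec:main}

Let $\cS\subset\cC$ be the closed affine space of solutions to (\ref{eq:poisson}). We measure the roughness of the curve in space by the Fisher information, and in time by the variation of the mass of a ball:
\[
I_t=\int|\nabla\ln\pi_t|^2\,\dd\pi_t,\qquad V(r)=\int_0^T\left|\frac{\dd}{\dd t}\pi_t(B_r)\right|\dd t .
\]
We call a vector field $v$ \emph{moderate} if
\[
\lim_{R\to\infty}\frac1R\int_0^T\!\!\int_{R<|x|<2R}|v_t|\,\dd\pi_t\,\dd t=0 .
\]
Fields of linear growth and fields of finite kinetic energy are moderate.

\begin{theorem}[Existence and uniqueness of exact gradient controls]\label{thm:main}
Let $d\ge2$ and let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] There is $\phi\in\cC$ such that $\nabla\phi$ is exact, provided that one of the following holds:
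\begin{itemize}
\item[(A)] $\int_0^TI_t\,\dd t<\infty$;
\item[(B)] for every $\eps>0$, the set $\{r>0:V(r)<\eps\}$ has infinite Lebesgue measure.
\end{itemize}
\item[(ii)] With no further assumption, an exact gradient control exists if and only if some exact control exists. In that case the set of $\phi$ with $\nabla\phi$ exact is a dense $G_\delta$ subset of $\cS$, and there are uncountably many distinct exact gradient controls.
\item[(iii)] If $\phi\in\cS$ and $\nabla\phi$ is moderate, then $\nabla\phi$ is exact. There is at most one moderate exact gradient control.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. For (i), we build an exact control that is not a gradient and apply (ii). For (ii), we start from any $\phi\in\cS$ and observe that adding a suitable $\pi_t$-divergence-free field would prevent explosion. We concentrate this field into short pulses, and pack most of the mass into small disjoint balls. During a pulse, the motion of each ball can be reproduced by the gradient of a Neumann solution, and Runge's theorem merges these into one global potential. The potential is uncontrolled between the balls, but by (\ref{eq:dom}) the particle is unlikely to be there when a pulse begins. Baire's theorem then removes the remaining probability of explosion.

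\begin{remark}[Scope of the conditions]\label{rem:scope}
If $\nabla\ln\pi_t$ is $\Lambda$-Lipschitz, integration by parts gives $I_t\le d\Lambda$. Thus (A) holds for the Lipschitz scores considered by \citet{cmcd}, with no Poincar\'e inequality and no integrability of $\partial_t\pi_t$.

Condition (B) holds if $\partial_t\pi\in L^1([0,T]\times\R^d)$, since then $V(r)\le\int_0^T\!\int_{|x|>r}|\partial_t\pi_t|\to0$. It also holds if the continuity equation has any moderate Borel solution $v$, in the sense of distributions. Indeed, $V(r)\le\int_0^T\!\int_{\partial B_r}|v_t|\pi_t$ for almost every $r$, so that $R^{-1}\int_R^{2R}V\to0$. By \citet[Theorem 8.3.1]{ags}, this covers every curve of finite action.
\end{remark}

On the line every control is a gradient, and uniqueness needs no growth condition.

\begin{proposition}[One dimension]\label{prop:1d}
Let $d=1$ and $F_t(x)=\pi_t((-\infty,x])$. The only possible exact control is $v=-\partial_tF/\pi$, and its existence requires $t\mapsto F_t(0)$ to be $C^1$. This requirement is also sufficient if (A) holds or if $\partial_t\pi\in L^1([0,T]\times\R)$.
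\end{proposition}

\subsection{Geometric annealing between arbitrary endpoints}\label{sec:geo}

The curve used in practice is $\pi_t\propto\hat\pi_t=\pi_0^{1-\beta_t}\pi_T^{\beta_t}$, where the schedule $\beta\in C^1([0,T])$ increases from $0$ to $1$. We call $\beta$ \emph{regular} if $t\mapsto\hat\pi_t$ is $C^1$ with values in $L^1(\R^d)$.

\begin{corollary}[Any prior, any target]\label{cor:geo}
Let $d\ge1$ and let $\pi_0,\pi_T$ be smooth positive probability densities. Regular schedules exist, and every schedule is regular if both Kullback--Leibler divergences between $\pi_0$ and $\pi_T$ are finite. For every regular schedule there is an exact gradient control.
\end{corollary}

For example, a Gaussian prior can be annealed exactly to a Cauchy target. This target satisfies no Poincar\'e inequality, and no curve of finite action reaches it from the prior. Proposition \ref{prop:1d} and Corollary \ref{cor:geo} are proved in Appendix \ref{app:1d}.

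\subsection{Limits to existence}\label{sec:limits}

Theorem \ref{thm:main}(i) becomes false if (A) and (B) are both dropped.

\begin{proposition}[A curve that cannot be followed]\label{prop:counter}
For every $d\ge1$ and $\sigma,T>0$ there is a curve of positive probability densities $\pi\in C^\infty([0,T]\times\R^d)$ with the following properties. Each $\partial_t\pi_t$ has compact support, the $\pi_t$ satisfy a Poincar\'e inequality with a common constant, and no $v\in\cC^d$ is exact.
\end{proposition}

This curve, constructed in Appendix \ref{app:counter}, satisfies Assumption D.1 of \citet{cmcd}. That assumption alone therefore does not imply existence. The score of the curve is not Lipschitz. The next remark describes what can happen when it is.

\begin{remark}[Fast-growing controls are unavoidable]\label{rem:growth}
Let $\gamma$ be the standard Gaussian density and put $\pi_t=\gamma\,(1+\sum_{j\ge1}c_j(t)f_j)$. Here $f_j\in C_c^\infty(\{j<|x|<j+1\})$ satisfies $\int f_j\,\dd\gamma=0$ and $\|f_j\|_{C^2}\le\frac12$, and the $c_j\in C_c^\infty((0,T);[-1,1])$ have disjoint supports. The score is uniformly Lipschitz and $\partial_t\pi_t\in C_c^\infty$. The Poincar\'e constant is at most $3$, by comparison with $\gamma$.

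Take $f_j$ radial and nonzero, and let $c_j$ oscillate so fast that $\int_j^{j+1}V\ge j^2$. By Remark \ref{rem:scope}, no compatible control is moderate, so none is Lipschitz or of finite energy. For $d\ge2$, Theorem \ref{thm:main} still provides an exact gradient control.

For $d=1$, take instead $f_j$ odd with $\int_{-\infty}^0f_j\,\dd\gamma\neq0$. Fast oscillation then gives $t\mapsto F_t(0)$ infinite variation, so the requirement in Proposition \ref{prop:1d} is not automatic.
\end{remark}

\begin{remark}[Further related work]
Moving a domain by a potential flow, obtained from a Neumann problem followed by Runge approximation, is an idea of \citet{gh2,gh3} from the Lagrangian control of perfect fluids. We apply it to many small domains at once, in the presence of noise and of a varying weight. The auxiliary control in Appendix \ref{app:radial} is a radial version of the constructions of \citet{moser} and \citet{gs}. Superposition principles \citep{trevisan,brs} produce a diffusion from a given Fokker--Planck equation whose drift satisfies an integrability condition; they do not produce the drift. On the torus, where explosion cannot occur, \citet{tangpi} prove regularity of the optimal potential, and they and \citet{yao} give rates for its approximation by Schr\"odinger bridges.
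\end{remark}

\section{Discussion}

In dimension at least two, restricting CMCD to gradient controls costs nothing as far as existence is concerned, and existence does not depend on isoperimetry or moments. The gradient restriction does not by itself select a unique control; a growth condition is also needed.

Our results are qualitative. The controls of Theorem \ref{thm:main}(i) are smooth in space and continuous in time, and by Remark \ref{rem:growth} they cannot in general be moderate. Cutting an exact potential off outside a large ball changes the sampler only on an event of small probability, but we give no bound on the cost of learning the result. We also leave open whether geometric annealing always admits a moderate exact gradient control.

\appendix

\section{Stochastic analysis up to explosion (Section \ref{sec:paths})}\label{app:paths}

In all appendices we write $L_tf=\pi_t^{-1}\nabla\cdot(\pi_t\nabla f)$. The generator of (\ref{eq:fwd}) is $\sigma^2L_t+v_t\cdot\nabla$.

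\subsection{Proof of Proposition \ref{prop:rnd} (Radon--Nikodym derivatives)}

Let $\mathbb W$ be the $\sigma$-finite law of $Y_0+\sigma\sqrt2\,W$, with $Y_0$ distributed according to Lebesgue measure. It is invariant under time reversal. On $\{\sup_t|Y_t|<n\}$, the measure $\fP^{\mu,a}$ does not change if $a$ is cut off outside $B_n$. Girsanov's theorem for bounded drifts, followed by $n\to\infty$, gives
\[
\frac{\dd\fP^{\mu,a}}{\dd\mathbb W}=\mu(Y_0)\exp\left(\frac1{2\sigma^2}\int_0^Ta_t\cdot\fd Y_t-\frac1{4\sigma^2}\int_0^T|a_t|^2\,\dd t\right)>0 .
\]
Reversing time gives the same formula for $\bP^{\nu,b}$, with $\nu(Y_T)$, $b$ and $\bd Y$. The quotient is (\ref{eq:rnd}).

For $f\in\cC^d$ we have $\int f_t\cdot\bd Y_t-\int f_t\cdot\fd Y_t=2\sigma^2\int\nabla\cdot f_t\,\dd t$. Continuity in time suffices for this. The difference of the Riemann sums is
\[
\sum_i\big(f_{t_{i+1}}(Y_{t_{i+1}})-f_{t_{i+1}}(Y_{t_i})\big)\cdot(Y_{t_{i+1}}-Y_{t_i})+\sum_i(f_{t_{i+1}}-f_{t_i})(Y_{t_i})\cdot(Y_{t_{i+1}}-Y_{t_i}).
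\]
The first sum converges to the stated limit, and the second is a martingale transform whose integrand tends to zero.

For $a=\sigma^2\nabla\ln\pi+v$ and $b=-\sigma^2\nabla\ln\pi+v$, the right-hand side of (\ref{eq:rnd}) therefore equals
\[
\ln\frac{\pi_0(Y_0)}{\pi_T(Y_T)}+\int_0^T\nabla\ln\pi_t\cdot\fd Y_t+\int_0^T\big(\sigma^2\Delta\ln\pi_t-\nabla\cdot v_t-v_t\cdot\nabla\ln\pi_t\big)\,\dd t .
\]
It\^o's formula for $\ln\pi_t(Y_t)$ turns this into (\ref{eq:crooks}). \qed

\subsection{Proof of Proposition \ref{prop:exact} (exact controls)}

If $v$ is compatible, then $\fP^v=\bP^v$ by (\ref{eq:crooks}), and the common mass is $1-p(v)$. The same identity on $[0,t]$, with the reverse-time process started from $\pi_t$, gives (\ref{eq:dom}). If $p(v)=0$, both sides of (\ref{eq:dom}) are probability measures, so they are equal.

It remains to show that an exact $v$ is compatible. Put $r_t=(\partial_t\pi_t+\nabla\cdot(\pi_tv_t))/\pi_t$. By (\ref{eq:crooks}), $\int_0^Tr_t(y_t)\,\dd t=0$ for $\mathbb W$-almost every path $y$. Since $\mathbb W$ has full support, this holds for all continuous paths, and by dominated convergence for all piecewise constant paths. Hence $r_t(x)=c(t)$ does not depend on $x$.

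Fix $s<T$. The law of $Y_s$ under $\fP^v$ is equivalent to Lebesgue measure, because $\fP^v$ is equivalent to $\mathbb W$. By the Markov property, (\ref{eq:fwd}) restarted at time $s$ from $\pi_s$ does not explode. So (\ref{eq:crooks}) on $[s,T]$ compares two probability measures, and their relative density is the constant $\exp(-\int_s^Tc)$. This constant must be $1$ for every $s$, whence $c=0$. \qed

\subsection{Proof of Proposition \ref{prop:cutoff} (cutoff bound)}

Choose $n$ such that $\chi$ is supported in $[0,T]\times B_n$. Consider the problem
\[
\partial_tq+\sigma^2L_tq+v\cdot\nabla q=0\ \text{ in }(0,T)\times B_n,\qquad q=0\text{ on }\partial B_n,\qquad q_T=\chi_T .
\]
Its leading coefficients are constant and the others are bounded. It therefore has a solution with $\partial_tq,\nabla^2q\in L^m$ for all $m<\infty$, and $q,\nabla q$ are continuous on $[0,T]\times\overline B_n$ \citep[Theorem IV.9.1]{lsu}. Extend $q$ by zero. It\^o's formula for such functions \citep[Section 2.10]{krylov} gives
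\begin{equation}\label{eq:q}
q_t(x)=\E\big[\chi_T(Y_T);\ Y\text{ stays in $B_n$ on }[t,T]\ \big|\ Y_t=x\big]\in[0,1].
\end{equation}
Let $F\in C^2(\R)$ with $F(0)=F'(0)=0$. We integrate by parts and use $\partial_t\pi=-\nabla\cdot(\pi v)$. The terms containing $v$ cancel, leaving
\begin{equation}\label{eq:renorm}
\frac{\dd}{\dd t}\int F(q_t)\,\dd\pi_t=\sigma^2\int F''(q_t)|\nabla q_t|^2\,\dd\pi_t .
\end{equation}
With $F(y)=y^2$ and $\cE(t)=\int|\nabla q_t|^2\,\dd\pi_t$, this yields
\begin{equation}\label{eq:energy}
2\sigma^2\int_0^T\cE(t)\,\dd t\le1-\int q_0^2\,\dd\pi_0\le1 .
\end{equation}
In the same way,
\[
\frac{\dd}{\dd t}\int\chi_tq_t\,\dd\pi_t=\sigma^2\int\nabla\chi_t\cdot\nabla q_t\,\dd\pi_t+\int q_t\,(\partial_t\chi_t+v_t\cdot\nabla\chi_t)\,\dd\pi_t .
\]
Integrate over $[0,T]$ and apply the Cauchy--Schwarz inequality with (\ref{eq:energy}). Since $\int\chi_0q_0\,\dd\pi_0\le1-p(v)$, we obtain (\ref{eq:cutoff}). \qed

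\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout this appendix, $d\ge2$.

\subsection{An exact control that need not be a gradient}\label{app:radial}

\begin{lemma}\label{lem:radial}
Under (A) or (B) there is an exact control $w\in\cC^d$.
\end{lemma}

\begin{proof}
Write $x=r\omega$ with $\omega\in\mathbb S^{d-1}$. Put $u_t(r)=1-\pi_t(B_r)$ and $s_t(r)=-\partial_ru_t(r)=\int_{\partial B_r}\pi_t$. The field
\[
J^0_t(x)=-x\int_0^1(\partial_t\pi_t)(\lambda x)\,\lambda^{d-1}\,\dd\lambda
\]
lies in $\cC^d$ and has divergence $-\partial_t\pi_t$. By the divergence theorem, $h=J^0\cdot\omega-\pi\,\partial_tu/s$ has mean zero on each sphere $\partial B_r$.

Let $\eta_0(r)$ be smooth, with $\eta_0=0$ for $r\le1$ and $\eta_0=1$ for $r\ge2$. Since $\mathbb S^{d-1}$ is connected, the equation $\Delta_{\mathbb S}\psi=\eta_0(r)r^{d-1}h$ on $\mathbb S^{d-1}$ has a unique mean-zero solution for each $(t,r)$. All its derivatives in $(r,\omega)$ are jointly continuous. The field
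\[
J^1=-r^{1-d}(\Delta_{\mathbb S}\psi)\,\omega+r^{2-d}\,\nabla_{\mathbb S}\partial_r\psi
\]
is divergence-free. Hence $w=(J^0+J^1)/\pi$ is compatible, and
\begin{equation}\label{eq:radial}
w_t\cdot\omega=\partial_tu_t(r)/s_t(r)\qquad\text{for }r\ge2 .
\end{equation}
By Proposition \ref{prop:exact}, it suffices to make the right-hand side of (\ref{eq:cutoff}) arbitrarily small.

\emph{Under (A).} Apply the divergence theorem to $\pi_t\omega$ on $B_{r'}\setminus B_r$, and let $r'\to\infty$ along a sequence with $s_t(r')\to0$. Since $\nabla\cdot\omega\ge0$, we get
\[
s_t(r)\le\int_{|x|>r}|\nabla\pi_t|\le(u_t(r)I_t)^{1/2}.
\]
For $0<\eps<\min_tu_t(2)$, choose a smooth $\eta:[0,1]\to[0,1]$ with
\begin{equation}\label{eq:log}
\eta=0\text{ on }[0,\eps^2],\qquad\eta=1\text{ on }[\eps,1],\qquad|\eta'(u)|\le\frac2{u\ln(1/\eps)} .
\end{equation}
Then $\chi_t(x)=\eta(u_t(|x|))$ has compact support, and $\partial_t\chi+w\cdot\nabla\chi=0$ by (\ref{eq:radial}). Under $\pi_t$, the variable $u_t(|x|)$ is uniform on $[0,1]$. Therefore $\int(1-\chi_T^2)\,\dd\pi_T\le\eps$ and
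\[
\int|\nabla\chi_t|^2\,\dd\pi_t\le I_t\int_0^1\eta'(u)^2u\,\dd u\le\frac{4I_t}{\ln(1/\eps)} .
\]
Now let $\eps\to0$.

\emph{Under (B).} The function $V$ is continuous, so for $j\ge2$ the set $\{r>j:V(r)<1/j\}$ is open and of infinite measure. Choose a smooth $\eta$ with compact support in it, such that $0\le\eta\le1$ and $\int\eta=1$. Put $\chi(x)=\int_{|x|}^\infty\eta$. The first two terms in (\ref{eq:cutoff}) tend to zero as $j\to\infty$, because $\sup_tu_t(j)\to0$. By (\ref{eq:radial}), the third equals $\int\eta V\,\dd r\le1/j$.
\end{proof}

\subsection{Runge approximation with a time parameter}

We use the theorem of \citet{lax} and \citet{malgrange} in the following form. Its unique continuation hypothesis holds by \citet{aronszajn}.

\begin{quote}
\emph{Fix $s\in[0,T]$, and let $U\subset\R^d$ be bounded and open with connected complement. Every smooth solution of $L_sg=0$ on $U$ is a limit, locally uniformly with all derivatives, of smooth solutions of $L_sh=0$ on $\R^d$.}
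\end{quote}

Let $\cH=\{H\in\cC:L_tH_t=0\text{ for all }t\}$. This space is closed under multiplication by continuous functions of $t$.

\begin{lemma}\label{lem:runge}
(a) For every $f\in\cC$ there is $\phi\in\cC$ with $L_t\phi_t=f_t$ for all $t$. In particular, $\cS\ne\emptyset$.

(b) Let $s,U,g$ be as above, let $A\subset U$ be compact, and let $k\in\mathbb N$ and $\eps>0$. Then there is $H\in\cH$ with $\|H_s-g\|_{C^k(A)}<\eps$.
\end{lemma}

\begin{proof}
For $n\ge2$, let $S_n$ be the set of $\phi\in C([0,T];C^\infty(\overline B_n))$ with $L_t\phi_t=f_t$ on $B_n$. The Dirichlet problem for $L_t$ on a ball is uniquely solvable, and by Schauder estimates its solution depends continuously on $t$. Thus $S_n\neq\emptyset$.

We claim that each $\phi\in S_n$ can be approximated in any seminorm $\|\cdot\|_{k,n-1}$ by elements of $S_{n+1}$. Fix $\psi\in S_{n+1}$. For each $s$, approximate $\phi_s-\psi_s$ in $C^k(\overline B_{n-1})$ by a global solution $h^s$ of $L_sh^s=0$. Let $h^s_t$ solve $L_th_t^s=0$ on $B_{n+1}$ with boundary values $h^s$. Then $\psi+(h^s_t)_t$ belongs to $S_{n+1}$, and it approximates $\phi$ at all times near $s$. A finite partition of unity in time proves the claim.

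Starting from $\phi^n\in S_n$, we can therefore choose $\phi^{m+1}\in S_{m+1}$ with $\|\phi^{m+1}-\phi^m\|_{k+m,m-1}<2^{-m}\eps$ for $m\ge n$. The limit is a global solution in $\cC$, within $\eps/2$ of $\phi^n$ in $\|\cdot\|_{k,n-1}$. This proves (a).

For (b), choose a global solution $h$ of $L_sh=0$ with $\|h-g\|_{C^k(A)}<\eps/2$, and $n$ with $A\subset B_{n-1}$. Apply the preceding paragraph with $f=0$, where $\phi^n_t$ solves $L_t\phi_t^n=0$ on $B_n$ with boundary values $h$. Since $\phi^n_s=h$, the limit is the required $H$.
\end{proof}

We also need to cut off divergence-free fields.

\begin{lemma}\label{lem:cut}
Let $z\in\cC^d$ satisfy $\nabla\cdot(\pi_tz_t)=0$. To each $\eta\in C^\infty(\R^d)$ one can assign $z[\eta]\in\cC^d$ with $\nabla\cdot(\pi_tz[\eta]_t)=0$. The value of $z[\eta]$ at $x$ depends only on $\eta(x)$ and $\nabla\eta(x)$, and $z[0]=0$, $z[1]=z$.
\end{lemma}

\begin{proof}
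Put $G(x)=\int_0^1\lambda^{d-2}(\pi z)(\lambda x)\,\dd\lambda$ and $A_{ij}=G_ix_j-G_jx_i$. Since $\nabla\cdot G=0$, we have $\sum_j\partial_jA_{ij}=x\cdot\nabla G_i+(d-1)G_i=\pi z_i$. Define $z[\eta]_i=\pi^{-1}\sum_j\partial_j(\eta A_{ij})$. The divergence condition follows from the antisymmetry of $A$.
\end{proof}

\subsection{Suppressing explosion by harmonic gradients}

\begin{proposition}\label{prop:dense}
Suppose that some control $w$ is exact. Let $\phi\in\cS$, let $k,R\ge1$ be integers and let $\eps\in(0,1)$. Then there is $H\in\cH$ with $\|H\|_{k,R}\le\eps$ and $p(\nabla\phi+\nabla H)\le4\eps$.
\end{proposition}

\begin{proof}
Write $b=\sigma^2\nabla\ln\pi+\nabla\phi$ and $\xi_t=\sigma\sqrt2\,W_t$. All processes below use the same $W$ and the same $Y_0\sim\pi_0$. Each parameter depends only on those chosen before it.

\emph{Step 1: a comparison process.} The field $z^0=w-\nabla\phi$ satisfies $\nabla\cdot(\pi z^0)=0$. Let $\eta_1$ be smooth, equal to $0$ on $B_{R+2}$ and to $1$ outside $B_{R+3}$. The control $\nabla\phi+z^0[\eta_1]$ differs from $w$ by a bounded field. By Girsanov's theorem, the corresponding solution $X$ of (\ref{eq:fwd}) does not explode.

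Choose $M$ such that $E_1=\{\sup_t|X_t|\le M\}$ has probability at least $1-\eps$. Let $\eta_2\in C_c^\infty(\R^d)$ equal $1$ on $B_{M+1}$, and put $z=z^0[\eta_1\eta_2]$. Then $z$ has compact support, vanishes on $B_{R+2}$ and satisfies $\nabla\cdot(\pi z)=0$. On $E_1$,
\begin{equation}\label{eq:X}
X_t=Y_0+\int_0^t(b_s+z_s)(X_s)\,\dd s+\xi_t .
\end{equation}
Let $\Lambda\ge1$ bound $|z|$ and $|\nabla z|$ on $[0,T]\times\R^d$, and $|\nabla b|$ on $[0,T]\times\overline B_{M+1}$. For $N\in\mathbb N$ put $\delta=T/N$ and $t_i=i\delta$, and define
\begin{gather*}
\omega(\delta)=\sup_{|t-s|\le\delta}\|z_t-z_s\|_\infty,\qquad
\alpha_\delta=T\big(\omega(\delta)+(\Lambda^2+5)\delta\big)+(\Lambda+5)\delta,\\
r_\delta=\sup_{t\le T}\Big|\int_0^tz_s(X_s)\,\dd s-\delta\sum_{i:\,t_{i+1}\le t}z_{t_i}(X_{t_i})\Big| .
\end{gather*}
As $N\to\infty$, we have $\alpha_\delta\to0$, and $r_\delta\to0$ almost surely. Fix $N$ such that $\Lambda\delta\le1$ and $E_2=\{(\alpha_\delta+r_\delta)e^{2\Lambda T}<1\}$ has probability at least $1-\eps$.

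\emph{Step 2: packing.} The family $(\pi_t)$ is tight and locally bounded. By Vitali's covering theorem there are finitely many open balls $U_0=B_{R+1},U_1,\dots,U_m$ with disjoint closures, and a compact set $K\subset U:=\bigcup_jU_j$, such that
\begin{equation}\label{eq:K}
\operatorname{diam}U_j\le\delta^2\quad(j\ge1),\qquad\sup_t\pi_t(\R^d\setminus K)\le\eps/N .
\end{equation}
The complement of $U$ is connected because $d\ge2$.

\emph{Step 3: moving the balls by gradients.} Fix $\kappa\in C_c^\infty((0,1))$ with $\kappa\ge0$ and $\int\kappa=1$. For $0\le i<N$ and $\tau\in[0,\delta]$, let $(\Phi_\theta)_{\theta\in[0,1]}$ be the flow of the field $a_\theta=\delta\kappa(\theta)z_{t_i+\tau\theta}$. We suppress $i$ and $\tau$ in the notation. The map $\Phi_\theta$ is a diffeomorphism of $\R^d$ with Lipschitz constant at most $e^{\Lambda\delta}\le3$, and
\begin{equation}\label{eq:Phi}
|\Phi_\theta(x)-x|\le\Lambda\delta,\qquad|\Phi_1(x)-x-\delta z_{t_i}(x)|\le\delta\,\omega(\delta)+\Lambda^2\delta^2 .
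\end{equation}
On each domain $\Phi_\theta(U_j)$, with outer normal $n$, solve the Neumann problem
\[
L_{t_i+\tau\theta}\,g_\theta=0,\qquad\nabla g_\theta\cdot n=a_\theta\cdot n\ \text{ on the boundary},\qquad\int_{U_j}g_\theta\circ\Phi_\theta\,\dd x=0 .
\]
It is uniquely solvable because $\nabla\cdot(\pi_{t_i+\tau\theta}a_\theta)=0$. The solution vanishes on $U_0=\Phi_\theta(U_0)$, and it vanishes identically when $\kappa(\theta)=0$.

Pulled back by $\Phi_\theta$, this is a conormal problem on the fixed ball $U_j$, with coefficients and data continuous in $(\tau,\theta)$ in the $C^\infty$ topology. By Schauder estimates and uniqueness, $g_\theta\circ\Phi_\theta\in C^\infty(\overline U)$ is continuous in $(\tau,\theta)$ as well. Apply a continuous linear extension operator \citep{seeley} and compose with $\Phi_\theta^{-1}$. This extends the $g_\theta$ to smooth functions on $\R^d$ with a common compact support, still continuous in $(\tau,\theta)\in[0,\delta]\times[0,1]$. In particular $|\nabla^2g_\theta|\le\Lambda'$ for a constant $\Lambda'$ that does not depend on $i$, $\tau$ or $\theta$.

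Let $\Psi_\theta$ be the flow of $\nabla g_\theta$. Then $\Phi_\theta^{-1}\circ\Psi_\theta$ is the flow of $(D\Phi_\theta)^{-1}(\nabla g_\theta-a_\theta)\circ\Phi_\theta$, which is tangent to $\partial U$ by the boundary condition. Hence $\Psi_\theta(U_j)=\Phi_\theta(U_j)$ for every $j$. For $j\ge1$ this set has diameter at most $3\delta^2$, and on $U_0$ both flows are the identity. So
\begin{equation}\label{eq:Psi}
|\Psi_\theta(x)-\Phi_\theta(x)|\le3\delta^2\qquad(x\in U).
\end{equation}
Put $c=\min\{\delta^2,\frac12e^{-\Lambda'}\operatorname{dist}(K,\R^d\setminus U)\}$, and let $A_\theta$ be the closed $c$-neighbourhood of $\Psi_\theta(K)$. Since $\Psi_\theta^{-1}$ is $e^{\Lambda'}$-Lipschitz, $A_\theta\subset\Phi_\theta(U)$. For all $i,\tau,\theta$ these sets lie in one bounded set. Let $b_*$ bound $|b_t|$ on it for all $t$.

\emph{Step 4: the pulses.} Put $\varrho=ce^{-\Lambda'}/4$. Now fix $\tau\in(0,\delta)$ so small that
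\begin{equation}\label{eq:tau}
\tau b_*\le\varrho,\qquad N\,\Prob\Big(\sup_{t\le\tau}|\xi_t|>\varrho\Big)\le\eps .
\end{equation}
We claim that there is $H\in\cH$, vanishing outside the \emph{pulses} $[t_i,t_i+\tau]$, such that for all $i$ and $\theta$
\begin{equation}\label{eq:H}
\|\tau H_{t_i+\tau\theta}-g_\theta\|_{C^k(A_\theta\cup\overline B_R)}<\min\{\varrho,\tau\eps\}.
\end{equation}
The set $A_\theta\cup\overline B_R$ is a compact subset of $\Phi_\theta(U)$, whose complement is connected. For a single pair $(i,\theta)$, Lemma \ref{lem:runge}(b) therefore gives an element of $\cH$ satisfying (\ref{eq:H}). The same element works for nearby $\theta$, since $g_\theta$ varies continuously, and so does $A_\theta$ in the Hausdorff distance. Near $\theta=0$ and $\theta=1$ we have $g_\theta=0$, and we use only the zero element there. Condition (\ref{eq:H}) is convex in $H$, so a finite partition of unity in time proves the claim. As $g_\theta=0$ on $U_0$, (\ref{eq:H}) gives $\|H\|_{k,R}\le\eps$.

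\emph{Step 5: the effect of one pulse.} Let $Y$ solve (\ref{eq:fwd}) with the compatible control $\nabla\phi+\nabla H$, and let $\zeta$ be its explosion time. Define
\[
E_3=\{\text{for all }i<N:\ \zeta\le t_i\text{ or }Y_{t_i}\in K\},\qquad
E_4=\Big\{\max_{i<N}\sup_{t\le\tau}|\xi_{t_i+t}-\xi_{t_i}|\le\varrho\Big\}.
\]
By (\ref{eq:dom}) and (\ref{eq:K}), $\Prob(E_3)\ge1-\eps$. By (\ref{eq:tau}), $\Prob(E_4)\ge1-\eps$. From now on we argue pathwise on $E_1\cap E_2\cap E_3\cap E_4$.

Suppose that $\zeta>t_i$, and put $x=Y_{t_i}\in K$ and $y_\theta=Y_{t_i+\tau\theta}$. As long as $|y_\theta-\Psi_\theta(x)|\le c$, we have $y_\theta\in A_\theta$, and hence
\[
\Big|y_\theta-x-\int_0^\theta\nabla g_{\theta'}(y_{\theta'})\,\dd\theta'\Big|\le3\varrho .
\]
Here the drift $b$, the error in (\ref{eq:H}) and the noise each contribute at most $\varrho$. Gronwall's lemma gives $|y_\theta-\Psi_\theta(x)|\le3\varrho e^{\Lambda'}=3c/4$. This bound therefore persists throughout the pulse.

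Subtracting the contributions of $b$ and of the noise from $y_\theta-x$, and using (\ref{eq:Psi}), we find
\[
\Big|\int_{t_i}^{t_i+\tau\theta}\nabla H_s(Y_s)\,\dd s-(\Phi_\theta(x)-x)\Big|\le2\varrho+\tfrac34c+3\delta^2\le5\delta^2 .
\]
Summing over the pulses and using (\ref{eq:Phi}), we obtain for all $t\le T$ with $t<\zeta$
\begin{equation}\label{eq:sum}
\Big|\int_0^t\nabla H_s(Y_s)\,\dd s-\delta\sum_{i:\,t_{i+1}\le t}z_{t_i}(Y_{t_i})\Big|\le\alpha_\delta .
\end{equation}
The last term in $\alpha_\delta$ accounts for the final, incomplete interval.

\emph{Step 6: conclusion.} Let $D_t=\sup_{s\le t}|Y_s-X_s|$. As long as $D_t\le1$, both paths lie in $\overline B_{M+1}$. Then (\ref{eq:X}) and (\ref{eq:sum}) give
\[
D_t\le\alpha_\delta+r_\delta+\Lambda\int_0^tD_s\,\dd s+\Lambda\delta\sum_{i:\,t_{i+1}\le t}D_{t_i}\le\alpha_\delta+r_\delta+2\Lambda\int_0^tD_s\,\dd s .
\]
By Gronwall's lemma and the definition of $E_2$, $D_t$ never reaches $1$. So $Y$ stays in $\overline B_{M+1}$ on $[0,T]$ with probability at least $1-4\eps$.
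\end{proof}

\subsection{Completion of the proof}

\emph{Part (ii).} We first check that $O_j=\{\phi\in\cS:p(\nabla\phi)<1/j\}$ is open in $\cS$. If $\phi\in O_j$, its solution stays in some ball $B_M$ with probability greater than $1-1/j$. On that event, Gronwall's lemma keeps the solution for $\psi$ inside $B_{M+1}$, provided that $\|\psi-\phi\|_{1,M+1}$ is below a deterministic threshold.

If some exact control exists, each $O_j$ is dense by Proposition \ref{prop:dense}. The space $\cS$ is completely metrisable, and nonempty by Lemma \ref{lem:runge}(a). By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$. By Proposition \ref{prop:exact}, it is the set of $\phi$ with $\nabla\phi$ exact. The converse implication in (ii) is trivial.

To count the exact gradients, apply Lemma \ref{lem:runge}(b) to a function equal to $0$ and $1$ on two balls with disjoint closures. This gives $H\in\cH$ with $\nabla H\not\equiv0$. Each closed set $\{\psi\in\cS:\nabla\psi=\nabla\phi\}$ is therefore nowhere dense in $\cS$. Countably many such sets cannot cover a dense $G_\delta$.

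\emph{Part (i)} follows from (ii) and Lemma \ref{lem:radial}.

\emph{Part (iii).} Let $\chi_R\in C_c^\infty(B_{2R};[0,1])$ equal $1$ on $B_R$, with $|\nabla\chi_R|\le2/R$. Inserting $\chi_R$ in (\ref{eq:cutoff}) and letting $R\to\infty$ shows that every moderate compatible control is exact. This argument is valid for $d=1$ too.

Now let $\phi,\psi\in\cS$ have moderate gradients, and put $h=\phi-\psi$. Testing $\nabla\cdot(\pi_t\nabla h_t)=0$ against $\chi_R\arctan h_t$ gives
\[
\int_0^T\!\!\int\chi_R\frac{|\nabla h_t|^2}{1+h_t^2}\,\dd\pi_t\,\dd t\le\frac4R\int_0^T\!\!\int_{R<|x|<2R}|\nabla h_t|\,\dd\pi_t\,\dd t\longrightarrow0 .
\]
Hence $\nabla h=0$. \qed

\section{One dimension and geometric annealing}\label{app:1d}

\subsection{Proof of Proposition \ref{prop:1d}}

Let $v$ be exact, and let $f$ be smooth with $f=1$ on $(-\infty,-1]$ and $f=0$ on $[1,\infty)$. Since $Y_t\sim\pi_t$ and $\int L_tf\,\dd\pi_t=0$, It\^o's formula shows that $t\mapsto\int f\,\dd\pi_t=-\int f'F_t\,\dd x$ is $C^1$, with derivative $\int f'v_t\pi_t\,\dd x$. The difference $F_t(x)-F_t(0)=\int_0^x\pi_t$ is $C^1$, so $F_t(0)$ is $C^1$ too, and
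\[
\int f'\,(\pi_tv_t+\partial_tF_t)\,\dd x=0 .
\]
By compatibility, $\pi_tv_t+\partial_tF_t$ is constant in $x$. It therefore vanishes.

Conversely, suppose that $F_t(0)$ is $C^1$. Then $v=-\partial_tF/\pi$ lies in $\cC$ and is compatible. If $\partial_t\pi\in L^1$, then $\int_0^T|\partial_tF_t(x)|\,\dd t\to0$ as $|x|\to\infty$, so $v$ is moderate and hence exact. Under (A), put $u=\min\{F,1-F\}$ and $\chi=\eta(u)$, with $\eta$ as in (\ref{eq:log}) and $\eps<\frac12$. Then $\partial_t\chi+v\,\partial_x\chi=0$, and $\pi_t\le(u_tI_t)^{1/2}$ by the Cauchy--Schwarz inequality. As in Lemma \ref{lem:radial}, $\int(1-\chi_T^2)\,\dd\pi_T\le2\eps$ and $\int|\partial_x\chi_t|^2\,\dd\pi_t\le8I_t/\ln(1/\eps)$. So $p(v)=0$ by (\ref{eq:cutoff}). \qed

\subsection{Proof of Corollary \ref{cor:geo}}

Let $G(b)=\pi_0^{1-b}\pi_T^b\le\pi_0+\pi_T$. By dominated convergence, $G:[0,1]\to L^1(\R^d)$ is continuous, and it is $C^1$ on $(0,1)$ with $G'(b)=G(b)\ln(\pi_T/\pi_0)$. If both Kullback--Leibler divergences are finite, then $G$ is $C^1$ on $[0,1]$ and every schedule is regular.

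In general, $b\mapsto G(b)(x)$ is monotone for each $x$, so $\int_0^1\|G'(b)\|_{L^1}\,\dd b=\|\pi_T-\pi_0\|_{L^1}\le2$. Put $\ell(b)=\int_0^b(1+\|G'\|_{L^1})$. Let $s:[0,T]\to[0,1]$ be an increasing $C^1$ bijection with $s'(0)=s'(T)=0$, and set $\beta_t=\ell^{-1}(\ell(1)s(t))$. On $(0,T)$ we have
\[
\beta_t'\,(1+\|G'(\beta_t)\|_{L^1})=\ell(1)s'(t),
\]
which tends to zero at both ends. Hence $\beta$ and $G\circ\beta$ are $C^1$ on $[0,T]$, and $\beta$ is regular.

For a regular schedule, $t\mapsto\int\hat\pi_t$ is positive and $C^1$. So Assumption \ref{ass} holds, and $t\mapsto\pi_t$ is $C^1$ with values in $L^1$. Theorem \ref{thm:main}(i) applies if $d\ge2$, and Proposition \ref{prop:1d} applies if $d=1$. \qed

\section{Proof of Proposition \ref{prop:counter} (a curve that cannot be followed)}\label{app:counter}

The control does not appear in (\ref{eq:renorm}), so it cannot change the distribution of $q_t$ under $\pi_t$ quickly. We build a curve that switches rapidly between chains of small beads at many different scales. We then show that no slowly varying distribution lets $q_t$ fall from $1$ to $0$ along all these chains with little energy.

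\subsection{Construction}

\emph{Parameters.} Fix $F\in C_c^\infty((-2,3);[0,1])$ with $F=1$ on $[-1,2]$, and put $C_0=5\|F''\|_\infty$. For $l\ge1$ let $\mu_l=e^{-l-1}/2$. Choose an integer $J_l$ so large that
\begin{equation}\label{eq:J}
J_l^{-1/2}\le2^{-l-3},\qquad\eta_l+2(\eta_l/\mu_l)^{1/2}\le2^{-l-2},\qquad\text{where }\ \eta_l=\frac{40}{\mu_l\sqrt{J_l}}+3\cdot2^{-J_l}.
\end{equation}
Put $\delta_l=4^{-J_l}$, and choose an integer $P_l\ge2^{l+3}\sigma^2C_0T/(\mu_l\delta_l^3)$. Let $\lambda:[1,\infty)\to(0,1]$ be smooth and nonincreasing, with $|\lambda'|\le1$ and $\lambda(l)^2\le\mu_l\delta_l^3/2$.

\emph{Beads.} Let $\rho$ be the probability density on $B_1$ proportional to $\exp(-1/(1-|y|^2))$. Its potential has Hessian at least $2\,\mathrm{Id}$, so by the Brascamp--Lieb inequality its Poincar\'e constant is at most $1$. For $s\ge1$, let $\rho_s$ be the law of $se_1+\lambda(s)y$ with $y\sim\rho$. For Lipschitz $f$, the function $Q(s)=\int f\,\dd\rho_s$ satisfies
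\begin{equation}\label{eq:bead}
|Q'(s)|^2\le4\int|\nabla f|^2\,\dd\rho_s,\qquad\Var_{\rho_s}(f)\le\lambda(s)^2\int|\nabla f|^2\,\dd\rho_s .
\end{equation}
For $J_l<j\le2J_l$, define the chain $\nu_{l,j}=2^{-j}\sum_{i=0}^{2^j-1}\rho_{l+i2^{-j}}$.

\emph{Switching.} For each $l$, divide $[0,T]$ into $P_l$ equal \emph{periods}. Divide each period into $J_l$ equal slots, labelled $j=J_l+1,\dots,2J_l$, and let $j_l(t)$ be the label at time $t$. We choose smooth probability vectors $\alpha_l(t)=(\alpha_{l,j}(t))_j$ and sets $\emptyset=\Theta_0\subset\Theta_1\subset\cdots$, each a finite union of closed intervals of total length less than $T/4$, such that
\[
\alpha_{l,j_l(t)}(t)=1\ \text{ for }t\notin\Theta_l,\qquad\alpha_l'(t)=0\ \text{ for }t\notin\Theta_l\setminus\Theta_{l-1}.
\]
To do so, make $j_l$ constant on a small neighbourhood of $\Theta_{l-1}$, and mollify its indicator vector on a still smaller scale. Then let $\Theta_l$ be a slightly larger closed neighbourhood of $\Theta_{l-1}$ and of the jump times.

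\emph{The curve.} With $\gamma$ the standard Gaussian density, set
\[
\pi_t=\frac1Z\Big(\gamma+\int_1^\infty e^{-s}\rho_s\,\dd s+\sum_{l\ge1}e^{-l}\sum_j\alpha_{l,j}(t)\,\nu_{l,j}\Big),\qquad Z=1+\frac1e+\frac1{e-1}<2 .
\]
Only bounded ranges of $s$ and $l$ contribute near any point, so $\pi$ is smooth and positive. At each time at most one $\alpha_l'$ is nonzero, so $\partial_t\pi_t$ has compact support. Moreover,
\begin{equation}\label{eq:lower}
\pi_t\ge\frac\gamma2,\qquad\pi_t\ge\mu_l\int_l^{l+1}\rho_s\,\dd s,\qquad\pi_t\ge\mu_l\,\nu_{l,j_l(t)}\ \text{ if }t\notin\Theta_l .
\end{equation}

\subsection{The Poincar\'e inequality}

Let $f\in C_b^1(\R^d)$ and $D=\int|\nabla f|^2\,\dd\pi_t$. Subtract a constant so that $Q(1)=0$. Below, $C$ does not depend on $f$ or $t$.

Since $\int f\,\dd\rho_1=0$, we have $\int f^2\,\dd\gamma\le(1+\|\rho_1/\gamma\|_\infty)\Var_\gamma(f)\le CD$. Integration by parts, the Cauchy--Schwarz inequality and (\ref{eq:bead}) give
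\[
\int_1^\infty Q^2e^{-s}\,\dd s\le4\int_1^\infty Q'^2e^{-s}\,\dd s\le CD .
\]
As $\sup_{[l,l+1]}Q^2\le2\int_l^{l+1}(Q^2+Q'^2)$, we also have $\sum_le^{-l}\sup_{[l,l+1]}Q^2\le CD$. Finally, $\int f^2\,\dd\rho_s\le Q(s)^2+\int|\nabla f|^2\,\dd\rho_s$ by (\ref{eq:bead}). Summing over the components of $\pi_t$ yields $\Var_{\pi_t}(f)\le\int f^2\,\dd\pi_t\le CD$.

\subsection{No control is exact}

Suppose that $v$ is exact, and let $\eps>0$. Choose $n$ and a time-independent $\chi\in C_c^\infty(B_n;[0,1])$ with $\E[\chi(Y_T);\,\sup_t|Y_t|<n]\ge1-\eps$. Since $Y_t\sim\pi_t$, the function $q$ in (\ref{eq:q}) satisfies $\int q_t\,\dd\pi_t\ge1-\eps$ for all $t$. Put $Q_t(s)=\int q_t\,\dd\rho_s$. If $\eps$ is small enough, then (\ref{eq:energy}) and $\pi_t\ge\gamma/2$ give
\begin{equation}\label{eq:ends}
\int_0^T\cE(t)\,\dd t\le\frac T4,\qquad Q_t(1)>\frac34,\qquad Q_t(s)=0\ \text{ for }s\ge n+1 .
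\end{equation}

\emph{Step 1: the distribution of $q_t$ is nearly constant over most periods.} Fix $l$ and drop it from the notation for $\mu,J,\delta,P$. Partition $[\frac14,\frac34)$ into cells $C_m=[m\delta,(m+1)\delta)$. Put $F_m(y)=F(y/\delta-m)$ and $a_m(t)=\int F_m(q_t)\,\dd\pi_t$. Each $F_m$ vanishes near $0$ and equals $1$ within distance $\delta$ of $C_m$. Also $\sum_mF_m\le5$ and $\sum_m|F_m''|\le C_0\delta^{-2}$. By (\ref{eq:renorm}) and (\ref{eq:ends}),
\[
\sum_m\int_0^T|a_m'|\,\dd t\le\frac{\sigma^2C_0T}{4\delta^2}.
\]
Call a period \emph{calm} if every $a_m$ oscillates by at most $\mu\delta/4$ on it. At most $\sigma^2C_0T/(\mu\delta^3)$ periods are not calm. By the choice of $P$, they occupy time at most $2^{-l-3}T$.

\emph{Step 2: at most scales, few cells can hold a bead.} For a calm period starting at $t_*$, let $K_j=\#\{m:a_m(t_*)\ge\mu2^{-j-2}\}$. Then
\[
\sum_j2^{-j}K_j\le\sum_m\frac{8a_m(t_*)}\mu\le\frac{40}\mu .
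\]
Call slot $j$ of this period \emph{good} if $2^{-j}K_j\le40/(\mu\sqrt J)$. At most $\sqrt J$ of the $J$ slots are not good. By (\ref{eq:J}) and Step 1, the times that do not lie in a good slot of a calm period have measure at most $2^{-l-2}T$.

These measures sum over $l$ to at most $T/4$. The sets $\bigcup_l\Theta_l$ and $\{\cE>1\}$ also have measure at most $T/4$ each. We can therefore fix a time $t\notin\bigcup_l\Theta_l$ with $\cE(t)\le1$ that lies, for every $l$, in a good slot of a calm period.

\emph{Step 3: at this time $Q_t$ cannot descend.} Let $\overline Q=\max\{\frac14,\min\{Q_t,\frac34\}\}$. Fix $l$, and write $j=j_l(t)$ and $s_i=l+i2^{-j}$. For $i<2^j$, we have $\pi_t\ge\mu2^{-j}\rho_{s_i}$ by (\ref{eq:lower}), and $2^{-j}\ge\delta$. So (\ref{eq:bead}) gives
\[
\Var_{\rho_{s_i}}(q_t)\le\frac{\lambda(l)^2}{\mu\delta}\le\frac{\delta^2}2 .
\]
By Chebyshev's inequality, $|q_t-Q_t(s_i)|\le\delta$ on a set of $\rho_{s_i}$-measure at least $\frac12$. If $Q_t(s_i)\in C_m$, it follows that $a_m(t)\ge\mu2^{-j-1}$, and by calmness $a_m(t_*)\ge\mu2^{-j-2}$.

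Thus the values $\overline Q(s_0),\dots,\overline Q(s_{2^j})$ lie in at most $k=K_j+3$ sets of diameter at most $\delta$. These are $K_j$ cells and the three points $\frac14$, $\frac34$ and $\overline Q(l+1)$. Since the slot is good, $k\delta\le k2^{-j}\le\eta_l$.

Assign each index $i$ to one of these sets that contains $\overline Q(s_i)$. Starting from $i=0$, jump to the last index assigned to the current set, step to the next index, and repeat until $i=2^j$. No set is used twice. There are at most $k$ jumps, each changing $\overline Q$ by at most $\delta$. There are at most $k$ steps, over distinct intervals of length $2^{-j}$. By (\ref{eq:bead}) and (\ref{eq:lower}), $\int_l^{l+1}|Q_t'|^2\,\dd s\le4/\mu$. The Cauchy--Schwarz inequality and (\ref{eq:J}) now give
\[
|\overline Q(l+1)-\overline Q(l)|\le k\delta+(k2^{-j})^{1/2}(4/\mu)^{1/2}\le\eta_l+2(\eta_l/\mu_l)^{1/2}\le2^{-l-2}.
\]
Summing over $l\ge1$ shows that $|\overline Q(1)-\overline Q(l)|\le\frac14$ for all $l$. But (\ref{eq:ends}) says that $\overline Q(1)=\frac34$, and that $\overline Q(l)=\frac14$ for large $l$. This contradiction completes the proof. \qed

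\end{document}
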